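# Gaussian process regression is strongly universally consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel Ridge Regression on independent examples whose outcomes have finite variance. We assume nothing else about the distribution, and we do not clip the predictions. We prove that its risk converges almost surely to the smallest risk in the class, uniformly over all regularization parameters between a constant and $o(n)$. The constant case is Gaussian process regression, which is therefore strongly universally consistent for the usual kernels. For the Gaussian kernel neither end of the range can be extended. The proof rests on an equality comparing Ridge Regression with the best expert under a weighted square loss resembling that of Zhdanov and Vovk.

## 1 Introduction

In distribution-free regression the learner receives $n$ independent examples and outputs a function. The learner is *strongly universally consistent* if this function converges in $L^2$ to the regression function, almost surely, whenever the outcomes have finite variance. *Weak* universal consistency asks only for convergence in probability (Stone, 1977; Györfi et al., 2002).

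Gaussian process regression predicts by kernel Ridge Regression with a regularization parameter $a$ that does not depend on $n$. In terms of the average loss, the penalty has weight $a/n$ (Kanagawa et al., 2018, Remark 5.5). This is too small for the universal consistency theorems for Ridge Regression that we know of. To our knowledge it has been open whether Gaussian process regression is strongly universally consistent.

Theorem 1 in the next section shows that it is. The theorem holds uniformly over a range of parameters, which gives two further results. Corollary 1 is a necessary and sufficient condition on the regularization sequence. Corollary 3 covers hyperparameters fitted by marginal likelihood.

Corollaries 2 and 3 use the identity of Zhdanov and Vovk (2009). It says that, for fixed $a$ and arbitrary outcomes, Ridge Regression controls exactly a *weighted* square loss, in which each error is divided by the relative predictive variance. Zhdanov and Kalnishkan (2013) deduced asymptotic optimality of the cumulative loss by showing that the weights tend to one. A cumulative statement allows the risk to be large infinitely often, and to exclude this we compare Ridge Regression with the minimizer of an expected loss with similar weights. The error of this comparison is governed by the decrements of the predictive variance, and these telescope.

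Much is known under stronger regularization or stronger assumptions. Christmann and Steinwart (2007) prove weak universal consistency when $a_n/n\to0$ and $a_n/n^{3/4}\to\infty$. The leave-one-out bound of Zhang (2003) relaxes the second condition to $a_n\to\infty$. Mourtada and Rosasco (2022) allow constant $a$ in a well-specified model. With a density argument these last two results would give convergence in mean, but bounds on the expected risk do not give almost sure convergence.

High-probability analyses (Caponnetto and De Vito, 2007; Hsu et al., 2014) compare the regularized empirical covariance operator with its mean. For general kernels and distributions this needs $a$ of order at least $\ln n$. Smaller parameters are covered for *clipped* estimates under entropy or eigenvalue conditions (Kohler and Krzyżak, 2001; Steinwart et al., 2009). Bayesian results restrict the noise or the target (Choi and Schervish, 2007; van der Vaart and van Zanten, 2011; Koepernik and Pfaff, 2021), or concern the cumulative logarithmic loss (Seeger et al., 2008).

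Section 2 states the main theorem and derives its corollaries. Section 3 introduces the weighted expert and proves our equality. Section 4 bounds the remainder in this equality, and Section 5 proves the main theorem. Section 6 shows what happens when the parameter approaches zero.

## 2 The learning protocol and consistency guarantees

Let $\mathcal K$ be a bounded kernel on a measurable space $\mathbf X$. We assume that its reproducing kernel Hilbert space $\mathcal F$ is separable and consists of measurable functions. Put $k_x=\mathcal K(x,\cdot)$ and $(k_x\otimes k_x)f=f(x)k_x$.

The examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $P$ on $\mathbf X\times\mathbb R$ with $\mathbb Ey^2<\infty$. We write $k_t$ for $k_{x_t}$. After $n$ examples, Ridge Regression with parameter $a>0$ outputs
$$f_{n,a}=A_n^{-1}\sum_{t=1}^ny_tk_t,\qquad A_n=aI+\sum_{t=1}^nk_t\otimes k_t .$$
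This function attains
$$M_n(a)=\min_{f\in\mathcal F}\Big(\sum_{t=1}^n(y_t-f(x_t))^2+a\|f\|_{\mathcal F}^2\Big).$$

Let $d_t=\langle k_t,A_{t-1}^{-1}k_t\rangle_{\mathcal F}$, and let $\mathbf K_n$ be the kernel matrix. Zhdanov and Vovk (2009, Section 6) prove that, for every sequence of examples,
$$\sum_{t=1}^n\frac{(y_t-f_{t-1,a}(x_t))^2}{1+d_t}=M_n(a),\qquad \prod_{t=1}^n(1+d_t)=\det\Big(I+\frac1a\mathbf K_n\Big).\tag{1}$$

A norm without a subscript is that of $L^2(P)$. Let $m$ be the projection of $y$ onto the closure of $\mathcal F$ in $L^2(P)$, and put $\sigma_*^2=\|y-m\|^2$. The risk of $f\in\mathcal F$ is then $\sigma_*^2+\|f-m\|^2$.

We call $\mathcal K$ *universal* if $\mathcal F$ is dense in $L^2(\mu)$ for every probability measure $\mu$ on $\mathbf X$. In this case $m=\mathbb E(y\mid x)$. The Gaussian and Matérn kernels on $\mathbb R^d$ are universal (Sriperumbudur et al., 2011).

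**Theorem 1.** *For every $a_0>0$, almost surely,*
$$\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \sup_{a_0\le a\le\lambda n}\|f_{n,a}-m\|=0.$$

The first corollary shows that this range of parameters is exact.

**Corollary 1.** *Let $a_n>0$ be a deterministic sequence. If*
$$\liminf_{n\to\infty}a_n>0\quad\text{and}\quad a_n/n\to0,\tag{2}$$
*then $f_{n,a_n}$ is strongly universally consistent for every universal kernel. For the Gaussian kernel on $[0,1]$, condition (2) is necessary even for weak universal consistency.*

*Proof.* Sufficiency follows from Theorem 1. The first condition is necessary by Theorem 2 in Section 6. If $P$ is concentrated at $(0,1)$, then $f_{n,a_n}(0)=n/(n+a_n)$, so the second is necessary too. ∎

Now take a Gaussian process prior with covariance $\sigma^2\mathcal K/a$ and a Gaussian likelihood with variance $\sigma^2$. The posterior distribution of $f(x)$ has mean $f_{n,a}(x)$ and variance $\sigma^2\langle k_x,A_n^{-1}k_x\rangle_{\mathcal F}$. Put $\delta_n=\int\langle k_x,A_n^{-1}k_x\rangle_{\mathcal F}\,dP$.

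We will often use the operator $C=\mathbb E(k_x\otimes k_x)$, which satisfies $\langle f,Cf\rangle_{\mathcal F}=\|f\|^2$. Functions in its null space vanish almost surely. By separability, $k_x$ therefore lies in the closure of the range of $C$ for almost all $x$.

**Corollary 2.** *For fixed $a$ and $\sigma^2$, the posterior mean squared error $\|f_{n,a}-m\|^2+\sigma^2\delta_n$ tends to zero almost surely. Moreover, almost surely,*
$$M_n(a)/n\to\sigma_*^2,\qquad n^{-1}\ln\det(I+\mathbf K_n/a)\to0.$$

*Proof.* By Lemma 4 below, $\mathbb E\langle v,A_n^{-1}v\rangle_{\mathcal F}\to0$ for $v$ in the range of $C$. Since $A_n^{-1}\le I/a$, this extends to the closure of the range. Dominated convergence gives $\mathbb E\delta_n\to0$. The sequence $\delta_n$ is non-increasing, so it tends to zero almost surely. Together with Theorem 1 this proves the first claim.

The variables $d_t$ are bounded and have conditional means $\delta_{t-1}$. The martingale strong law gives $\sum_{t\le n}d_t=o(n)$, and the claim about the determinant follows from (1).

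The strong law, applied to a countable dense subset of $\mathcal F$, gives $\limsup M_n(a)/n\le\sigma_*^2$. For the lower bound, cap the numerators in (1) at a constant $b$. The conditional means of the capped terms tend to $\mathbb E\min((y-m)^2,b)$. Apply the martingale strong law and let $b\to\infty$. ∎

By (1), minus twice the logarithm of the marginal likelihood is
$$n\ln(2\pi\sigma^2)+M_n(a)/\sigma^2+\ln\det(I+\mathbf K_n/a).$$
The best variance is $\sigma^2=M_n(a)/n$, and the best $a$ minimizes $\Lambda_n(a)=M_n(a)^n\det(I+\mathbf K_n/a)$. A floor on $a$ makes this procedure consistent, however wrong the Gaussian model is.

**Corollary 3.** *Let $\hat a_n\ge a_0$ be any data-dependent choice with $\Lambda_n(\hat a_n)\le\Lambda_n(a_0)$. Then, almost surely, $\|f_{n,\hat a_n}-m\|\to0$ and $M_n(\hat a_n)/n\to\sigma_*^2$.*

*Proof.* We have
$$M_n(a_0)\le M_n(\hat a_n)\le M_n(a_0)\det(I+\mathbf K_n/a_0)^{1/n},$$
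so the second claim follows from Corollary 2.

Fix $\lambda>0$. At the steps where $\hat a_n>\lambda n$, the output lies in a fixed ball of $\mathcal F$. On such a ball the average loss converges uniformly to the risk, by the strong law for $y^2$, $yk_x$ and $k_x\otimes k_x$. At these steps the risk is therefore at most $M_n(\hat a_n)/n+o(1)=\sigma_*^2+o(1)$. Theorem 1 covers the other steps as $\lambda\downarrow0$. ∎

## 3 The weighted expert

Until the last step of Section 5 we assume $\mathcal K(x,x)\le\rho\le\rho_0$, and we are interested in $a\in[1,2]$. Other values of $a$ will be reached by rescaling the kernel. The signs $\lesssim$ and $\asymp$ hide constants that depend only on $\rho_0$ and $\mathbb Ey^2$, and on an integer $p$ and a tolerance $\epsilon$ when these appear.

To obtain uniformity in $a$ from Cauchy's formula, we allow complex parameters and complexify all spaces. Let $\Omega_r=\{\zeta\in\mathbb C:|\zeta-2|\le r\}$, and let $a,\nu\in\Omega_{15/8}$. Both parameters have real part at least $1/8$ and modulus at most $4$.

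For $j\in\mathbb Z$ and $N=2^j$, put
$$\kappa_j(x)=\langle k_x,(I+NC)^{-1}k_x\rangle_{\mathcal F},\qquad w_j=\frac1{1+\kappa_j/a},\qquad s_j(x)=N\|(I+NC)^{-1}k_x\|^2 .$$
For $a=1$, $w_j$ is the weight $1/(1+d_{N+1})$ of (1) with $A_N$ replaced by its mean. We have
$$0\le\kappa_{j+1}\le\kappa_j\le\rho,\qquad |w_j|\le1,\qquad |1-w_j|\le\theta:=\frac{\rho_0}{\rho_0+1/8}<1.$$
Since $\frac1{1+t}-\frac1{1+2t}\ge\frac t{2(1+t)^2}$ for $t\ge0$, we also have
$$s_j\le2(\kappa_j-\kappa_{j+1}),\qquad\sum_js_j\le2\rho.\tag{3}$$

For $u\in L^2(P)$, let $Lu=\mathbb E(u(z)k_x)\in\mathcal F$. As an operator on $L^2(P)$, $L$ is positive and compact, its null space is $\mathcal F^\perp$, and $\|Lu\|_{\mathcal F}^2=\langle u,Lu\rangle$. The operator $R_j=L(L+\nu/N)^{-1}$ takes values in $\mathcal F$ and is a contraction of $L^2(P)$.

We define the *weighted expert* $g_j\in\mathcal F$ by
$$g_j=R_ju_j,\qquad u_j=w_jy+(1-w_j)g_j.\tag{4}$$
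The Neumann series shows that the solution exists, is unique, is analytic in $(a,\nu)$, and satisfies $\|g_j\|\le\|u_j\|\lesssim1$. Equation (4) implies
$$\frac\nu Ng_j=L\big(w_j(y-g_j)\big).\tag{5}$$
For real parameters this says that $g_j$ minimizes
$$\mathbb E\,\frac{(y-g(x))^2}{1+\kappa_j(x)/a}+\frac\nu N\|g\|^2_{\mathcal F}.$$

Given a square-integrable function $\alpha$ of an example, define the independent centred vectors
$$\tau_i=(I+NC)^{-1}\big(\alpha(z_i)k_i-L\alpha\big)\in\mathcal F.$$
For a finite set $S$ of indices, let $A_S=aI+\sum_{i\in S}k_i\otimes k_i$ and
$$V_S=\sum_{i\in S}\tau_i,\qquad W_S=A_S^{-1}\sum_{i\in S}\Big(aNC\tau_i-\sum_{l\in S\setminus i}\tau_i(x_l)k_l\Big).$$
Both $V_S$ and $W_S$ are linear in $\alpha$. The subscript $n$ stands for $S=\{1,\dots,n\}$.

**Lemma 1.** *Let $a\in[1,2]$, $N\le n\le2N$, $\nu=Na/n$ and $\alpha=(y-g_j)/(a+\kappa_j)$. For every sequence of examples,*
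$$f_{n,a}=g_j+V_n+W_n+\frac1n(I-aA_n^{-1})(I+NC)^{-1}g_j.\tag{6}$$

*Proof.* By (5), $L\alpha=g_j/n$. Put $h=(I+NC)^{-1}g_j/n$, so that $\tau_l(x_l)+h(x_l)=\alpha(z_l)\kappa_j(x_l)$. Apply $A_n$ to the right-hand side of (6). The terms $\tau_i(x_l)k_l$ with $i\ne l$ cancel, and there remains
$$ag_j+a(I+NC)V_n+\sum_l\big(g_j(x_l)+\tau_l(x_l)+h(x_l)\big)k_l .$$
The first two terms add up to $a\sum_l\alpha(z_l)k_l$. The total is therefore
$$\sum_l\big(g_j(x_l)+(a+\kappa_j(x_l))\alpha(z_l)\big)k_l=\sum_ly_lk_l.\qquad∎$$

The usual expansion around the unweighted minimizer $g$ bounds the error by $\mathbb E(y-g)^2\kappa_j$, which can tend to zero arbitrarily slowly. In (6) the weights absorb the influence of each example on its own fitted value, and $\kappa_j$ will be replaced by the summable $s_j$. A related effect, in which directions of small variance act as extra regularization, is central to Bartlett et al. (2020).

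The price is that the weights and the penalty both change with $j$. The next lemma shows that $g_j$ nevertheless cannot move often. Its halving argument is in the spirit of Christ and Kiselev (2001).

**Lemma 2.** *There are $q=q(\rho_0)\ge1$ and numbers $\Delta_j\ge0$ with $\sum_j\Delta_j^q\lesssim1$ such that, for all $a,\nu\in\Omega_{7/4}$,*
$$\|g_j\|_{\mathcal F}^2/N+\mathbb E|y-g_j|^2s_j\lesssim\Delta_j .$$

*Proof.* **Step 1.** Fix $a,\nu\in\Omega_{15/8}$. For $i<j$ we have $|w_j-w_i|\asymp\kappa_i-\kappa_j$ pointwise. On an eigenvector of $L$ with eigenvalue $\mu$, the operator $R_j-R_i$ acts by a number of modulus
$$\frac{\mu|\nu|(2^{-i}-2^{-j})}{|\mu+\nu2^{-i}|\,|\mu+\nu2^{-j}|}\asymp\frac\mu{\mu+2^{-j}}-\frac\mu{\mu+2^{-i}}.\tag{7}$$
In both cases the comparison is with the increments of a monotone sequence. Hence, for $Q_j=w_j$ or $Q_j=R_j$, any $u\in L^2(P)$ and any $j_0<\dots<j_r$,
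$$\sum_{t=1}^r\|(Q_{j_t}-Q_{j_{t-1}})u\|^2\lesssim\|(Q_{j_r}-Q_{j_0})u\|^2.\tag{8}$$
The constant depends only on $\rho_0$.

**Step 2.** Define the oscillation of a finite interval $\mathcal I$ of integers as
$$\omega=\max_{i,j\in\mathcal I}\big(\|g_j-g_i\|+\|u_j-u_i\|\big).$$
We claim that $\mathcal I$ can be cut into at most $b=b(\rho_0)$ intervals of oscillation at most $\omega/2$.

Call a sequence $(h_j)_{j\in\mathcal I}$ *tame* if $\|h_j\|\lesssim\omega$ and, for every $\delta>0$, the interval $\mathcal I$ can be cut into a bounded number of intervals on which the sequence has diameter at most $\delta\omega$. The bounds may depend only on $\delta$ and $\rho_0$. We use three facts.

- Sums of tame sequences are tame.
- A sequence is tame if its norms are $\lesssim\omega$ and its squared increments along every increasing chain of indices sum to $\lesssim\omega^2$. To see this, start a new piece whenever the sequence has moved by more than $\delta\omega/2$ from the start of the current one.
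- If $(h_j)$ is tame, so is $(Q_jh_j)$. To see this, freeze $h_j$ on each piece and apply (8) and the previous fact.

Let $i=\min\mathcal I$. By (4),
$$\begin{aligned}u_j-u_i&=(w_j-w_i)(y-g_i)+(1-w_j)(g_j-g_i),\\ g_j-g_i&=(R_j-R_i)u_i+R_j(u_j-u_i).\end{aligned}\tag{9}$$
These equalities show that the first term on each right-hand side has norm at most $\omega$. By (8), these two terms are tame.

Thus $h_j=g_j-g_i$ satisfies $h_j=c_j+R_j(1-w_j)h_j$ with $(c_j)$ tame. Iterating $r$ times puts $(h_j)$ within $\theta^r\omega$ of a tame sequence. Choosing $r$ according to $\delta$ shows that $(h_j)$ is tame. By (9), so is $(u_j-u_i)$, and the claim follows.

**Step 3.** Put $\Delta_j(a,\nu)=\|g_{j+1}-g_j\|+\|u_{j+1}-u_j\|$. Every interval has oscillation at most some $c\lesssim1$. Applying the claim $r$ times shows that $\Delta_j(a,\nu)>c2^{-r}$ for at most $b^r$ indices $j$. Hence $\sum_j\Delta_j(a,\nu)^q\lesssim1$ if $2^q\ge2b$.

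Let $\Delta_j$ be the supremum of $\Delta_j(a,\nu)$ over $a,\nu\in\Omega_{7/4}$. By Cauchy's formula, $\Delta_j^q$ is at most a constant times the mean of $\Delta_j(a,\nu)^q$ over $|a-2|=|\nu-2|=15/8$. So $\sum_j\Delta_j^q\lesssim1$.

Equalities (9) for two consecutive indices give
$$\|(w_{j+1}-w_j)(y-g_j)\|\le\Delta_j,\qquad\|(R_{j+1}-R_j)u_j\|\le\Delta_j.$$
By (3), $s_j\lesssim|w_{j+1}-w_j|$. Also $\|g_j\|_{\mathcal F}^2/N=\langle u_j,\psi(L)u_j\rangle$, where $\psi(\mu)=\mu/(N|\mu+\nu/N|^2)$. By (7), $\psi(\mu)$ is at most a constant times the modulus of the corresponding eigenvalue of $R_{j+1}-R_j$. The Cauchy–Schwarz inequality now gives both bounds. ∎

## 4 The remainder under deletion of examples

In this section $a\in\Omega_{7/4}$, and $\alpha$ is any square-integrable function. Let $B_S=2I+\sum_{i\in S}k_i\otimes k_i$, and define the dual norms
$$\|h\|_S^2=\langle h,B_Sh\rangle_{\mathcal F}=2\|h\|_{\mathcal F}^2+\sum_{i\in S}|h(x_i)|^2,\qquad\|v\|_{S*}^2=\langle v,B_S^{-1}v\rangle_{\mathcal F}.$$
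They satisfy
$$\|A_S^{-1}v\|_S\le8\|v\|_{S*},\qquad\Big\|\sum_{i\in S}c_ik_i\Big\|_{S*}^2\le\sum_{i\in S}|c_i|^2,\qquad\sup_x|h(x)|\lesssim\|h\|_S.\tag{10}$$
The first inequality holds because $B_S^{-1/2}A_SB_S^{-1/2}$ is within $7/8$ of the identity. The other two follow from the Cauchy–Schwarz inequality. Deleting one example changes either norm by at most a constant factor, and deleting any number of examples can only increase $\|\cdot\|_{S*}$.

Put $U_i=aNC\tau_i$, $J_{li}=-\tau_i(x_l)$ and $o_l=\sum_{i\in S\setminus l}J_{li}$, so that
$$A_SW_S=\sum_iU_i+\sum_lo_lk_l.$$
With all sums taken over $S$, define
$$\mathcal E_S=\Big\|\sum_iU_i\Big\|_{S*}^2+\sum_i\|U_i\|_{S*}^2+\sum_l|o_l|^2+\sum_{l\ne i}|J_{li}|^2,\qquad D_S=\sum_l(W_S-W_{S\setminus l}).$$

The next lemma extends the leave-one-out argument (Zhang, 2003; Mourtada and Rosasco, 2022) to higher moments and to $D_S$.

**Lemma 3.** *For every integer $p\ge1$,*
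$$\mathbb E\|W_n\|^{2p}\lesssim n^{-p}\,\mathbb E\,\mathcal E_{n+p}^p,\qquad\mathbb E\|D_n\|^2\lesssim n^{-1}\,\mathbb E\,\mathcal E_{n+1}.$$

*Proof.* **Step 1: one deletion.** For $i\in S$, let
$$e_i(S)=|W_S(x_i)|+\|U_i\|_{S*}+|o_i|+\Big(\sum_{l\in S\setminus i}|J_{li}|^2\Big)^{1/2}.$$
By (10), $\sum_ie_i(S)^2\lesssim\mathcal E_S$. The vector
$$G_i=A_SW_S-A_{S\setminus i}W_{S\setminus i}=U_i+o_ik_i+\sum_{l\in S\setminus i}J_{li}k_l$$
satisfies $\|G_i\|_{S*}\le e_i(S)$. Since $A_{S\setminus i}(W_S-W_{S\setminus i})=G_i-W_S(x_i)k_i$, we obtain
$$\|W_S-W_{S\setminus i}\|_S\lesssim e_i(S).\tag{11}$$
For $l\ne i$,
$$e_l(S\setminus i)\lesssim e_l(S)+|(W_S-W_{S\setminus i})(x_l)|+|J_{li}|.$$
The squares of the last two terms, summed over $l$, are $\lesssim e_i(S)^2$. Hence
$$e_l(S\setminus i)\lesssim e_l(S)+e_i(S),\qquad\sum_{l\in S\setminus i}e_l(S\setminus i)^2\lesssim\sum_{l\in S}e_l(S)^2.\tag{12}$$

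**Step 2: the first bound.** Let $S=\{1,\dots,n+p\}$. By exchangeability, every $p$-element set $T\subseteq S$ satisfies
$$\mathbb E\|W_n\|^{2p}=\mathbb E\prod_{i\in T}|W_{S\setminus T}(x_i)|^2.$$
Delete the elements of $T$ greedily. Put $S_0=S$, let $i_r$ maximize $e_i(S_{r-1})$ over $i\in T\cap S_{r-1}$, and put $S_r=S_{r-1}\setminus i_r$. By (12), each maximum is at most a constant times the preceding one. Applying (11) and (10) to the deletions numbered $r,\dots,p$ gives
$$|W_{S\setminus T}(x_{i_r})|\lesssim e_{i_r}(S_{r-1}).$$
Therefore
$$\sum_T\prod_{i\in T}|W_{S\setminus T}(x_i)|^2\lesssim\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{r=1}^pe_{i_r}(S\setminus\{i_1,\dots,i_{r-1}\})^2\lesssim\mathcal E_S^p.$$
For the last inequality, sum over $i_p$ first, then over $i_{p-1}$, and so on, using (12). There are at least $n^p/p!$ sets $T$, which proves the first bound.

**Step 3: the second bound.** Let $S=\{1,\dots,n+1\}$ and $e_i=e_i(S)$. Put
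$$H_{il}=(A_S^{-1}k_l)(x_i),\qquad\pi_i=W_{S\setminus i}(x_i),\qquad\eta_{il}=\pi_i-W_{S\setminus\{i,l\}}(x_i)\quad(l\ne i).$$
By (10), the matrix $H$ has operator norm at most $8$. By (11) and (12), $|\pi_l|\lesssim e_l$ and $|\pi_l-\eta_{li}|\lesssim e_i+e_l$. The definition of $W$ gives
$$A_{S\setminus i}(W_{S\setminus i}-W_{S\setminus\{i,l\}})=G_l-J_{li}k_l-J_{il}k_i-(\pi_l-\eta_{li})k_l.$$
By the Sherman–Morrison formula, $(A_{S\setminus i}^{-1}v)(x_i)=c_i\,(A_S^{-1}v)(x_i)$, where $c_i=1+(A_{S\setminus i}^{-1}k_i)(x_i)$ is bounded. Hence
$$\eta_{il}=c_i\big[(A_S^{-1}G_l)(x_i)-H_{il}J_{li}-H_{ii}J_{il}-H_{il}(\pi_l-\eta_{li})\big].\tag{13}$$
Squaring (13) and summing over both indices gives $\sum_{i\ne l}|\eta_{il}|^2\lesssim\mathcal E_S$.

Now $D_{S\setminus i}(x_i)=\sum_{l\ne i}\eta_{il}$. Summing (13) over $l$ gives
$$|D_{S\setminus i}(x_i)|\lesssim\Big|\Big(A_S^{-1}\sum_{l\in S}G_l\Big)(x_i)\Big|+|(H\pi)_i|+e_i+\Big(\sum_{l\ne i}|\eta_{li}|^2\Big)^{1/2}.$$
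Since $\sum_lG_l=\sum_lU_l+2\sum_lo_lk_l$, inequalities (10) yield $\sum_i|D_{S\setminus i}(x_i)|^2\lesssim\mathcal E_S$. Each term of this sum has expectation $\mathbb E\|D_n\|^2$. ∎

It remains to bound the moments of $\mathcal E_S$.

**Lemma 4.** *For fixed $h_1,\dots,h_r\in\mathcal F$ and $|S|=n\ge p+1$,*
$$\mathbb E\Big(\sum_t\|Ch_t\|_{S*}^2\Big)^p\lesssim\Big(\frac1n\sum_t\|h_t\|^2\Big)^p.$$

*Proof.* The vector $\frac1n\sum_{i\in S}h(x_i)k_i$ has mean $Ch$, and its variance in $\mathcal F$ is at most $\rho\|h\|^2/n$. By (10), its expected squared $\|\cdot\|_{S*}$-norm is at most $\|h\|^2/n$. This proves the case $p=1$, for every $n\ge1$.

For general $p$, cut $S$ into $p+1$ nearly equal parts. The sum for $S$ is at most the minimum of the $p+1$ independent sums for the parts. By Markov's inequality, it exceeds $b\sum_t\|h_t\|^2/n$ with probability $\lesssim b^{-p-1}$. Integrating this tail proves the lemma. ∎

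We use Rosenthal's inequality in the following form (Rosenthal, 1970; Pinelis, 1994). For independent random vectors $\xi_i$ in a Hilbert space with norm $|\cdot|$,
$$\mathbb E\Big(\sum_i|\xi_i|^2\Big)^p\le c_p\Big[\Big(\sum_i\mathbb E|\xi_i|^2\Big)^p+\sum_i\mathbb E|\xi_i|^{2p}\Big].$$
If the $\xi_i$ are centred, the same bound holds for $\mathbb E|\sum_i\xi_i|^{2p}$.

**Lemma 5.** *Let $\mathbb E|\alpha|^2s_j\le\beta$. Suppose that either $p=1$, or $|\alpha|^2\le\beta N$ everywhere. If $2p+2\le N\le n\le3N$, then*
$$\mathbb E\|V_n\|^{2p}\lesssim\beta^p,\qquad\mathbb E\,\mathcal E_n^p\lesssim(\beta N)^p.$$

*Proof.* By the definition of $s_j$, we have $N\,\mathbb E\|\tau_i\|^2\le\beta$. If $|\alpha|^2\le\beta N$, then also, for every $x$,
$$\|\tau_i\|^2\lesssim\beta,\qquad|\tau_i(x)|^2\lesssim\beta N,\qquad\mathbb E|\tau_i(x)|^2\le\beta s_j(x)\lesssim\beta.$$
The last bound uses the symmetry of $((I+NC)^{-1}k_{x'})(x)$ in $x$ and $x'$.

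Let $V$ be the sum of $\pm\tau_i$ over a fixed subset of $S=\{1,\dots,n\}$, with fixed signs. Rosenthal's inequality gives
$$\mathbb E\|V\|^{2p}+\mathbb E\Big(\sum_{i\in S}\|\tau_i\|^2\Big)^p\lesssim\beta^p,\qquad\mathbb E\int|V(x)|^{2p}\,dP\lesssim\beta(\beta N)^{p-1}.\tag{14}$$
For the second bound, apply the inequality at a fixed $x$ to get $\mathbb E|V(x)|^{2p}\lesssim(\beta N)^{p-1}N\,\mathbb E|\tau_1(x)|^2$, and then integrate.

Consider the first two terms of $\mathcal E_n$. Cut $S$ into halves $S'$ and $S''$. In the sums over $S'$, replace $\|\cdot\|_{S*}$ by the larger norm $\|\cdot\|_{S''*}$. Condition on the examples in $S'$, and apply Lemma 4 and then (14). The $p$th moments are $\lesssim(\beta N)^p$. The sums over $S''$ are treated in the same way.

For the last two terms we use the standard decoupling by a random subset (de la Peña and Giné, 1999). Let $T$ be a uniformly random subset of $S$, and let $\varepsilon_i$ be independent random signs. Then
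$$\sum_l|o_l|^2\le16\,\mathbb E_T\sum_{l\in T}\Big|\sum_{i\in S\setminus T}\tau_i(x_l)\Big|^2,\qquad\sum_{l\ne i}|J_{li}|^2=4\,\mathbb E_{T,\varepsilon}\sum_{l\in T}\Big|\sum_{i\in S\setminus T}\varepsilon_i\tau_i(x_l)\Big|^2.$$
By Jensen's inequality it suffices to treat $\sum_{l\in T}|V(x_l)|^2$, where $T$ is fixed and $V$ is a signed sum over $S\setminus T$. Apply Rosenthal's inequality given $V$, and then (14). The $p$th moment is
$$\lesssim N^p\,\mathbb E\|V\|^{2p}+N\,\mathbb E\int|V(x)|^{2p}\,dP\lesssim(\beta N)^p.\qquad∎$$

## 5 Proof of Theorem 1

**Step 1: splitting the residual.** Write the function $\alpha$ of Lemma 1 as
$$\alpha=\alpha'+\alpha'',\qquad\alpha'=\frac y{a+\kappa_j},\qquad\alpha''=-\frac{g_j}{a+\kappa_j}.$$
Let $a,\nu\in\Omega_{7/4}$. By Lemma 2 and (3),
$$\mathbb E|y-g_j|^2s_j\lesssim\min(\rho,\Delta_j),\qquad\sup_x|g_j(x)|^2\le\rho\|g_j\|_{\mathcal F}^2\lesssim N\min(\rho,\Delta_j).$$
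For a large enough constant $c$, put
$$\beta_j'=c\,\mathbb Ey^2s_j,\qquad\beta_j''=c\big(\mathbb Ey^2s_j+\min(\rho,\Delta_j)\big).$$
Lemma 5 applies to $\alpha'$ with $\beta_j'$ and $p=1$. It applies to $\alpha''$ with $\beta_j''$ and every $p$. With $p_0=\lceil q\rceil+1$, inequality (3) and Lemma 2 give
$$\sum_j\beta_j'+\sum_j(\beta_j'')^{p_0}\lesssim\rho.\tag{15}$$

**Step 2: a maximal inequality.** Let $(\alpha,\beta,p)$ be either $(\alpha',\beta_j',1)$ or $(\alpha'',\beta_j'',p_0)$. Let $4p_0\le N\le n\le2N$.

For a function $W$ depending on $(a,\nu)$, let $\|W\|_\circ^2$ be the mean of $\|W\|^2$ over $|a-2|=|\nu-2|=7/4$. This is a Hilbert norm. Both $V_n$ and $W_n$ are analytic in the parameters, so Cauchy's formula gives
$$\sup_{a,\nu\in[1/2,2]}\big(\|V_n\|+\|W_n\|\big)\lesssim\|V_n\|_\circ+\|W_n\|_\circ.\tag{16}$$
Lemmas 3 and 5, with Jensen's and Markov's inequalities, give
$$\mathbb E\|W_n\|_\circ^2+\mathbb E\|D_n\|_\circ^2\lesssim\beta,\qquad\mathbb P(\|W_n\|_\circ>\epsilon)\lesssim\beta^{2p-1}.\tag{17}$$

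We now run time backwards, deleting one random example at each step. Dereziński and Warmuth (2018) use backward deletion, with different probabilities, for least squares. Let $\mathcal G_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ examples. Put
$$X_n=(\|W_n\|_\circ-\epsilon)_+,\qquad\zeta_n=\mathbf 1\{\|W_n\|_\circ>\epsilon\}\,\|D_n\|_\circ/n.$$
For $S=\{1,\dots,n\}$, the average of $W_{S\setminus l}$ over $l\in S$ is $W_n-D_n/n$. By convexity,
$$\mathbb E(X_{n-1}\mid\mathcal G_n)\ge\big(\|W_n-D_n/n\|_\circ-\epsilon\big)_+\ge X_n-\zeta_n.$$
So $X_n+\sum_{t=n+1}^{2N}\zeta_t$ is a non-negative submartingale as $n$ decreases from $2N$ to $N$. Doob's inequality, the Cauchy–Schwarz inequality and (17) give
$$\epsilon\,\mathbb P\Big(\max_{N\le n\le2N}\|W_n\|_\circ>2\epsilon\Big)\le\mathbb EX_N+\sum_{t=N+1}^{2N}\mathbb E\zeta_t\lesssim\sqrt{\beta\cdot\beta^{2p-1}}=\beta^p.$$
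The sequence $V_n$ is a forward martingale. Doob's inequality and Lemma 5 give the same bound for it.

The last term of (6) has norm $\lesssim\|g_j\|_{\mathcal F}/N\lesssim N^{-1/2}$. Combining these bounds with (6), (15) and (16), we obtain, for every $\epsilon>0$,
$$\sum_{j\ge j_0}\mathbb P\Big(\max_{2^j\le n\le2^{j+1}}\ \sup_{a\in[1,2]}\|f_{n,a}-g_j\|>\epsilon\Big)\lesssim\rho.\tag{18}$$
Here $g_j$ is taken at the parameters $(a,2^ja/n)$, and $j_0$ depends only on $\epsilon$, $\rho_0$ and $\mathbb Ey^2$.

**Step 3: the error of the weighted expert.** By (4), $g_j=R_jy-R_j(1-w_j)(y-g_j)$. Writing $y-g_j=(y-m)+(m-g_j)$ and using $|1-w_j|\le\theta<1$ gives
$$\|g_j-m\|\lesssim\|R_jy-m\|+\|\kappa_j(y-m)\|.\tag{19}$$

**Step 4: all parameters.** Return to the kernel $\mathcal K$ of the theorem, with its operators $C$ and $L$. Let $\rho_0=\sup_x\mathcal K(x,x)/a_0$ and $c_r=2^ra_0$ for $r=0,1,\dots$

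Ridge Regression with kernel $\mathcal K$ and parameter $\tilde a\in[c_r,2c_r]$ coincides with Ridge Regression with kernel $\mathcal K/c_r$ and parameter $\tilde a/c_r\in[1,2]$. For the rescaled kernel, (18) holds with $\rho=2^{-r}\rho_0$. These bounds are summable over $r$. By the Borel–Cantelli lemma, applied to the pairs $(r,j)$, the distance from $f_{n,\tilde a}$ to its weighted expert tends to zero almost surely, uniformly in $\tilde a\ge a_0$.

Suppose now that $\tilde a\le\lambda n$. In terms of the original kernel, the quantities in (19) are $R_j=L(L+\tilde a/n)^{-1}$ and
$$\kappa_j(x)=\langle k_x,(c_rI+NC)^{-1}k_x\rangle_{\mathcal F}\le\frac1{a_0}\Big\langle k_x,\Big(I+\frac C{2\lambda}\Big)^{-1}k_x\Big\rangle_{\mathcal F}.$$
By the spectral theorem, $\|R_jy-m\|\le\|\lambda(L+\lambda)^{-1}m\|$, which tends to zero as $\lambda\downarrow0$. The upper bound on $\kappa_j(x)$ is at most $\rho_0$, and it tends to zero for almost all $x$. By dominated convergence, the right-hand side of (19) tends to zero as $\lambda\downarrow0$, uniformly in $n$ and in $\tilde a\in[a_0,\lambda n]$. This proves Theorem 1. ∎

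## 6 Vanishing regularization

We now show that Gaussian process regression lies exactly on the boundary of universal consistency. Any smaller order of regularization fails, even for bounded outcomes without noise.

**Theorem 2.** *Let $\mathbf X=[0,1]$ and $\mathcal K(x,x')=e^{-(x-x')^2}$. Let $a_n>0$ satisfy $\liminf a_n=0$. There are a distribution under which $y$ is a $\{0,1\}$-valued function of $x$, and a sequence $n_r\to\infty$, such that $\|f_{n_r,a_{n_r}}-m\|\to\infty$ almost surely.*

*Proof.* We build an atomic distribution in stages. Before stage $r$, finitely many labelled atoms have been placed, and some positive mass is still unassigned. The constants $\gamma,c_1,c_2,\dots$ below are positive. They may depend on the stage, but not on $n$ or on the small number $h$.

Choose a new point $\xi\in(0,1)$ and label it $0$. Let $Z$ consist of $\xi$ and the earlier atoms, and let $\mathcal F_0$ be the span of $k_x$, $x\in Z$. Let $v_h$ be the component of $(k_{\xi+h}-k_\xi)/h$ orthogonal to $\mathcal F_0$. Then $v_h$ vanishes on $Z$, and $v_h(\xi+h)=h\|v_h\|_{\mathcal F}^2$.

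The map $x\mapsto k_x$ is differentiable in $\mathcal F$, so $v_h$ converges to some $v$ as $h\to0$. We have $v\ne0$, because $(x-\xi)e^{2\xi x}$ is not a finite linear combination of exponentials. Choose a point $x^*$ with $v(x^*)\ne0$; it is not in $Z$. Label $x^*$ with $0$ and $\xi+h$ with $1$.

For a large $n$, to be chosen below, give $x^*$ the mass $2^{-r}/n$ and keep the same mass for all later stages together. Divide the rest of the unassigned mass equally between $\xi$ and $\xi+h$. With probability at least $1-3\cdot2^{-r}$, the first $n$ inputs all lie in $Z\cup\{\xi+h\}$, and each of these points occurs at least $\gamma n$ times. We work on this event.

For small $h$, the labels on $Z\cup\{\xi+h\}$ are interpolated by an element of $\mathcal F_0+\mathbb Rv_h$ of norm at most $c_1/h$. Put
$$h=4c_1\sqrt{a_n/(\gamma n)}.$$
Then $M_n(a_n)\le a_nc_1^2/h^2=\gamma n/16$. Hence $f=f_{n,a_n}$ is within $1/4$ of every label on $Z\cup\{\xi+h\}$.

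Since $f$ lies in the span of the observed $k_t$, we can write $f=f_0+tv_h$ with $f_0\in\mathcal F_0$. The values of $f_0$ on $Z$ are bounded by $5/4$, so $\|f_0\|_{\mathcal F}\le c_2$. We have $f(\xi+h)-f(\xi)\ge1/2$, and $f_0$ contributes only $O(h)$ to this difference. For small $h$ it follows that $t\ge c_3/h$, and so $|f(x^*)|\ge c_4/h$. Since $m(x^*)=0$,
$$\|f-m\|^2\ge\frac{2^{-r}}n\cdot\frac{c_4^2}{h^2}=\frac{c_5}{a_n}.$$

Choose $n=n_r$ so large, and with $a_n$ so small, that all the requirements above hold and $c_5/a_n\ge r$. The exceptional probabilities are summable over $r$, and the Borel–Cantelli lemma completes the proof. ∎
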